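\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{^{\intercal}}
\newcommand{\lk}{\lambda^{(k)}}
\newcommand{\Sym}{\R^{n\times n}_{\mathrm{sym}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}

\title{The Degree Needed to Approximate Sparse PCA by a Root of a Hyperbolic Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The largest root of a suitable hyperbolic polynomial is a lower bound on the $k$-sparse maximum eigenvalue of an $n\times n$ matrix.
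For the characteristic coefficient of degree $k$, which underlies Shu's algorithm for sparse quadratic programs, this bound loses a factor $n/k$ on positive semidefinite matrices.
We determine how much can be gained by using any other hyperbolic polynomial in the matrix entries, chosen independently of the input.
For fixed $\epsilon>0$ and $1\le\alpha\le(1-\epsilon)n/k$, the least degree that guarantees a factor $\alpha$ is $(n/\alpha k)^{\Theta(k/\alpha)}$, up to a factor polynomial in $n$.
A product of randomly chosen principal minors attains this.
In particular, for $k\gg\sqrt n$ the characteristic coefficient is asymptotically optimal among all such polynomials of degree $\exp(o(k^2/n))$.
For $k\le n/2$, we also find the worst-case ratio of Shu's greedy algorithm for sparse PCA up to a factor $1+O(1/n)$.
For sparse regression, we show that a hyperbolic relaxation with any finite ratio has degree at least $k\binom nk$.
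\end{abstract}

\maketitle

\section{Introduction}
\subsection{Problem Setup}
Let $1\le k\le n$. The \emph{sparse PCA} problem asks, for a given $A\in\Sym$, for the value
\[
    \lk(A)=\max\{x\T Ax : x\T x=1,\ |\supp(x)|\le k\}.
\]
Equivalently, $\lk(A)$ is the least $t$ for which $tI-A$ lies in the cone
\[
    \cS^{n,k}=\{X\in\Sym : X|_S\succeq0\text{ for all }S\subseteq[n]\text{ with }|S|=k\},
\]
where $X|_S$ is the principal submatrix indexed by $S$.

Shu \cite{shu} proposed attacking this problem, and other sparse quadratic programs, through roots of polynomials.
His main example is the \emph{characteristic coefficient}
\[
    c_n^k(X)=\sum_{|S|=k}\det(X|_S).
\]
It is hyperbolic, and its hyperbolicity cone contains $\cS^{n,k}$ \cite{bdss}, so the largest root of $c_n^k(tI-A)$ is at most $\lk(A)$.
On positive semidefinite (PSD) matrices, the root can be too small by a factor $n/k$.
At the other extreme, the hyperbolic polynomial $\prod_{|S|=k}\det(X|_S)$ loses nothing, but it has degree $k\binom nk$.
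This paper determines what lies in between.

Recall that a form $p$ of degree $d\ge1$ on $\Sym$ is \emph{hyperbolic} with respect to $I$ if $p(I)>0$ and
\[
    p(tI-X)=p(I)\prod_{j=1}^d\big(t-\lambda^p_j(X)\big)
\]
with all $\lambda_j^p(X)$ real, for every $X$.
We write $\eta_p(X)$ for the largest of these roots, and $\Lambda(p)$ for the \emph{hyperbolicity cone}, the set of $X$ all of whose roots are nonnegative.

\begin{defi}
An \emph{$(n,k)$-relaxation} is a form $p$ on $\Sym$, hyperbolic with respect to $I$, such that $\eta_p(A)\le\lk(A)$ for all $A$. Equivalently, $\cS^{n,k}\subseteq\Lambda(p)$. Its \emph{ratio} is
\[
    \alpha(p)=\sup_{A\succeq0,\ A\ne0}\frac{\lk(A)}{\eta_p(A)}\in[1,\infty].
\]
We write $d^*(n,k,\alpha)$ for the least degree of an $(n,k)$-relaxation of ratio at most $\alpha$. We write $\alpha^*(n,k,d)$ for the infimum of the ratios of $(n,k)$-relaxations of degree at most $d$.
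\end{defi}

No symmetry or determinantal structure is assumed.
The definition includes the PSD-stable linear combinations of principal minors used in \cite[Section 12]{shu}.
It includes every spectrahedral relaxation $\{X:L(X)\succeq0\}$ of $\cS^{n,k}$ with $L$ linear and $L(I)\succ0$, in which case the degree is the size of $L$.
It also includes taking the best of several root bounds, which amounts to multiplying the polynomials.
It does not include relaxations with auxiliary variables.

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$ and $1\le\alpha\le(1-\epsilon)n/k$. Then
\[
    \left(\frac{n}{\alpha k}\right)^{\frac{\epsilon^2k}{160\alpha}-1}
    \ \le\ d^*(n,k,\alpha)\ \le\
    2n^3\left(\frac{11n}{\alpha k}\right)^{\frac{2k}{\alpha}}.
\]
The upper bound is attained by a product of $k\times k$ principal minors.
\end{theorem}

The largest root of a product of principal minors is the best value found by trying a fixed list of supports, and our list is random.
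So for fixed $\epsilon$, up to the constant in the exponent and a factor polynomial in $n$, there is no cheaper way for a hyperbolic polynomial to improve on $c_n^k$ than to guess supports.

We know of no earlier lower bound on the ratio of general hyperbolic relaxations of $\cS^{n,k}$.
The closest results, in \cite{bdss} and \cite[Section 12]{shu}, concern the single polynomial $c_n^k$. The guarantee in \cite{shu} has leading factor $(n-1)/(k-1)$ for sparse PCA.
Song and Parrilo \cite{songparrilo} give lower bounds for approximating the PSD cone by many small PSD constraints.
Raghavendra, Ryder, Srivastava and Weitz \cite{rrsw} show that some hyperbolicity cones have no small spectrahedral approximation of exponentially small error.

Theorem \ref{thm:main} is a limit on a method, and is not a hardness result.
The instances in its proof have rank one and can be solved by sorting.
For general PSD inputs, Chan, Papailiopoulos and Rubinstein \cite{cpr} achieve the ratio $\min\{\sqrt k,n^{1/3}\}$ in polynomial time.

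\subsection{Contributions}
Our main contribution is the lower bound in Theorem \ref{thm:main}. The theorem has the following two consequences. All logarithms are natural.

\begin{cor}\label{cor:main}
\begin{enumerate}
\item For $0<\epsilon<1$, an $(n,k)$-relaxation of ratio at most $(1-\epsilon)n/k$ has degree at least $\exp\big(\frac{\epsilon^3k^2}{160n}-1\big)$. The relaxation $c_n^k$ has degree $k$ and ratio exactly $n/k$.
\item If $n\ge4$ and $n^4\le d\le e^n$, then
\[
    \frac1{52}\sqrt{\frac n{\log d}}\ \le\ \max_k\alpha^*(n,k,d)\ \le\ 7\sqrt{\frac n{\log d}}.
\]
\end{enumerate}
\end{cor}

For example, when $k=n^{2/3}$, improving on $c_n^k$ by one percent requires degree $\exp(\Omega(n^{1/3}))$.

The algorithm of \cite{shu} does not stop at one root. It builds a support greedily and scores each candidate by the root of a different polynomial.
Shu observes that this often does much better than the single root, and leaves a finer analysis open.
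We settle the worst case for sparse PCA. With $c_n^k$ and $2\le k\le n/2$, the ratio of the algorithm is
\[
    \big(1+O(1/n)\big)\frac{k}{1+(k-1)^2/n}.
\]
We also show that for $k\le n/2$, the lower bound of Theorem \ref{thm:main} carries over to greedy algorithms with other hyperbolic scores. Here we assume that the score of a set is at least the diagonal entries it indexes, and that ties are broken by index.
For sparse regression, we show that no relaxation of degree less than $k\binom nk$ has a finite ratio.

The lower bound rests on a comparison between sparse and dense vectors.
If $\sigma\in\{\pm1\}^n$, then every relaxation has $\eta_p(\sigma\sigma\T)\le k$.
We show that keeping a random $k/n$ fraction of the coordinates of a random sign vector reduces this bound to about $k^2/n$, up to an error governed by $\log d$.
Meanwhile, the sparse eigenvalue stays close to $k$.

Several ideas in this comparison come from earlier work.
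Changing one coordinate at a time is Lindeberg's method.
Gurvits \cite{gurvits} noted that the Helton--Vinnikov theorem reduces statements about two vectors to statements about two matrices. Song and Zhang \cite{songzhang} used this, one summand at a time, to prove Chernoff bounds for hyperbolic polynomials.
Their bounds are in terms of the sizes of the individual summands, whereas we need a comparison with a second random model.
Tropp \cite{tropp1,tropp2} proved such comparisons for sums of independent random matrices, and brought Stahl's theorem (the former BMV conjecture) to bear on them.
We use Hein\"avaara's generalization \cite{heinavaara} of that theorem.
Our own ingredient is a random diagonal correction that bounds each increment by a small multiple of the current matrix. This is what gives the right exponent, with no logarithmic loss.

\subsection{Paper Layout}
Section \ref{sec:pca} states the comparison inequality and deduces the lower bound from it.
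Sections \ref{sec:greedy} and \ref{sec:reg} state the results on greedy algorithms and on regression.
The remaining proofs are in Sections \ref{sec:pf-pca}--\ref{sec:pf-reg}, and we end with some open questions.

\section{Hyperbolic Relaxations of Sparse PCA}\label{sec:pca}
We use the following facts of G\aa rding \cite{garding}.
The set $\Lambda(p)$ is a closed convex cone, and its interior consists of the $X$ all of whose roots are positive.
For such $X$ and any real symmetric $Z$, we have $p(X+iZ)\ne0$, and the largest root of $p(tX-Z)$ is $\min\{t:tX-Z\in\Lambda(p)\}$.

A form is \emph{PSD-stable} if it is hyperbolic with respect to $I$ and $\Lambda(p)$ contains the PSD cone.
Every $(n,k)$-relaxation is PSD-stable.
For PSD-stable $p$, convexity of $\Lambda(p)$ shows that $\eta_p$ is \emph{monotone}: $A\succeq B$ implies $\eta_p(A)\ge\eta_p(B)$.
By the next standard observation, the ratio of a relaxation is therefore determined by matrices of rank one.

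\begin{lemma}\label{lem:rankone}
For each nonzero $A\succeq0$ there is a vector $v$ with $A\succeq vv\T$ and $\lk(vv\T)=\lk(A)$.
\end{lemma}
\begin{proof}
Let $x$ attain $\lk(A)$, and put $v=Ax/\sqrt{x\T Ax}$.
Then $A\succeq vv\T$ by Cauchy--Schwarz, and $(v\T x)^2=x\T Ax$.
\end{proof}

Note that $\lk(vv\T)$ is the sum of the $k$ largest values of $v_i^2$. Also,
\[
    c_n^k(tI-vv\T)=\binom nk t^{k-1}\Big(t-\frac kn\|v\|^2\Big).
\]
Hence $\alpha(c_n^k)=n/k$, and this ratio is attained by every nonzero $k$-sparse $v$.

\begin{theorem}\label{thm:compare}
Let $p$ be a PSD-stable form of degree $d$ on $\Sym$, and let $m=\max_{\sigma\in\{\pm1\}^n}\eta_p(\sigma\sigma\T)$.
Let $\xi\in\R^n$ have independent entries, each equal to $0$ with probability $1-\delta$, and to $1$ or $-1$ with probability $\delta/2$ each.
For every integer $q\ge2$ and real $h\ge1$ with $\delta e^{q/h}\le1$,
\[
    \EE\,\eta_p(\xi\xi\T)\le d^{1/q}\big(\delta e^{q/h}m+2h\big).
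\]
\end{theorem}

We prove this in Section \ref{sec:pf-pca}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $p$ be an $(n,k)$-relaxation of degree $d$ and ratio at most $\alpha$.
Put $s=k/\alpha$ and $R=n/(\alpha k)$. Then $k^2/n=s/R$ and $\log R\ge\epsilon$.
We may assume that $s\ge64/\epsilon^2$, since otherwise the claimed bound is less than $1$. Set
\[
    \delta=\frac kn,\qquad h=\frac{\epsilon s}{16},\qquad q=\Big\lfloor\frac{h\log R}2\Big\rfloor.
\]
Then $h\ge1$ and $h\log R\ge4$, so $q\ge2$ and $q\ge(h\log R)/3$.
Also $e^{q/h}\le\sqrt R$, so $\delta e^{q/h}\le\delta R=1/\alpha\le1$.
Since $m\le k$ and $R^{-1/2}\le1-\epsilon/2$, Theorem \ref{thm:compare} gives
\[
    \EE\,\eta_p(\xi\xi\T)\le d^{1/q}\Big(\frac s{\sqrt R}+\frac{\epsilon s}8\Big)\le d^{1/q}\Big(1-\frac{3\epsilon}8\Big)s.
\]
On the other hand, $N=|\supp(\xi)|$ has mean $k$ and variance at most $k$, and $k\ge s\ge64/\epsilon^2$. Thus
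\[
    \alpha\,\EE\,\eta_p(\xi\xi\T)\ge\EE\,\lk(\xi\xi\T)=\EE\min\{N,k\}
    =k-\tfrac12\EE|N-k|\ge k-\tfrac12\sqrt k\ge\Big(1-\frac\epsilon{16}\Big)k.
\]
It follows that $d^{1/q}\ge(1-\epsilon/16)/(1-3\epsilon/8)\ge e^{5\epsilon/16}$, and so
\[
    \log d\ge\frac{5\epsilon}{16}\cdot\frac{\epsilon s\log R}{48}\ge\frac{\epsilon^2s}{160}\log R.\qedhere
\]
\end{proof}

\section{The Greedy Conditioning Heuristic}\label{sec:greedy}
Suppose that, before seeing the input, we fix an $(n,k)$-relaxation $p_T$ for each $T\subseteq[n]$ with $1\le|T|\le k$.
Call $\eta_{p_T}(A)$ the \emph{score} of $T$.
The associated \emph{greedy algorithm} starts with $T=\varnothing$. In each of $k$ rounds, it adds an index $j\notin T$ that maximizes the score of $T+j$.
Its ratio is the supremum of $\lk(A)/\lambda_{\max}(A|_T)$ over nonzero $A\succeq0$, where $T$ is the output.

The algorithm implemented in \cite{shu} takes $p_T$ to be the conditional polynomial
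\[
    c_n^k|_T(X)=\sum_{S\supseteq T,\ |S|=k}\det(X|_S).
\]
These polynomials are $(n,k)$-relaxations by \cite{bksss}; see \cite[Section 12]{shu}.

\begin{theorem}\label{thm:exact}
Let $2\le k\le n/2$. However ties are broken, the ratio of the greedy algorithm with $p_T=c_n^k|_T$ lies between
\[
    \frac{k}{1+\frac{(k-1)^2}{n-2}}\qquad\text{and}\qquad\frac{k}{1+\frac{(k-1)^2}{n-1}}.
\]
\end{theorem}

The largest value, about $\sqrt n/2$, occurs near $k=\sqrt n$.
For $k\gg\sqrt n$ the ratio is $(1-o(1))n/k$, so in the worst case conditioning gains nothing asymptotically over the single root.
For comparison, the plain greedy algorithm, whose score is $\lambda_{\max}(A|_T)$, has worst-case ratio $k$ \cite{lixie}.

The next result limits what other scores can achieve.

\begin{theorem}\label{thm:anygreedy}
Let $k\le n/2$. Suppose that each $p_T$ has degree at most $d$, and that $\eta_{p_T}(A)\ge A_{ii}$ for all $A\succeq0$ and $i\in T$.
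If ties are broken in favor of the smallest index, then the greedy algorithm has ratio at least $\alpha^*(n-k,k,nkd)$.
\end{theorem}

Combine this with Corollary \ref{cor:main}(1), and let $d$ be polynomial in $n$.
Then such an algorithm has ratio at least $(1-o(1))n/k$ whenever $\sqrt{n\log n}\ll k\ll n$.
In that range, none of them improves asymptotically on the algorithm of \cite{shu}.

\section{Sparse Linear Regression}\label{sec:reg}
For a design matrix $A$ with $n$ linearly independent columns and a response $b$, put $A_1=A\T A$ and $v=A\T b$.
The largest part of $\|b\|^2$ that $k$ columns can explain is
\[
    \mathrm{OPT}(A_1,v)=\max\{(v\T x)^2:x\T A_1x=1,\ |\supp(x)|\le k\};
\]
see \cite[Section 4]{shu}. Every pair with $A_1\succ0$ and $v\in\R^n$ arises in this way.
If $p$ is an $(n,k)$-relaxation, then the largest root $\eta_p(A_1,v)$ of $p(tA_1-vv\T)$ is at most $\mathrm{OPT}(A_1,v)$.

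For orthonormal designs we have $A_1=I$, and by Lemma \ref{lem:rankone} the trade-off between degree and ratio is that of Theorem \ref{thm:main}.
For general designs there is no trade-off.

\begin{theorem}\label{thm:reg}
Let $p$ be an $(n,k)$-relaxation. Suppose there is a finite $\alpha$ with $\mathrm{OPT}(A_1,v)\le\alpha\,\eta_p(A_1,v)$ for all $A_1\succ0$ and all $v$.
Then $\deg p\ge k\binom nk$.
\end{theorem}

This is sharp, since the product of all $k\times k$ principal minors achieves $\alpha=1$.

\section{Proofs for Sections 1 and \ref{sec:pca} on Sparse PCA}\label{sec:pf-pca}
\subsection{The Comparison Inequality}
We use two published theorems. Write $z_+=\max\{z,0\}$.

\begin{theorem}[Helton--Vinnikov \cite{hv}, in the form given in \cite{lpr}]\label{thm:hv}
Let $f(t,x,y)$ be a real form of degree $d$ with $f(1,0,0)=1$. Suppose that $f$ has only real roots in $t$ for all real $x,y$.
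Then $f=\det(tI_d-xB-yC)$ for some real symmetric $d\times d$ matrices $B,C$.
\end{theorem}

\begin{theorem}[Hein\"avaara {\cite[Theorem 1.4]{heinavaara}}, applied to $z\mapsto z_+^q$]\label{thm:hein}
For Hermitian matrices $B,C$ of the same size and an integer $q\ge1$, there is a positive measure $\nu$ on $\R^2$ such that, for all $x,y\in\R$,
\[
    \tr\,(xB+yC)_+^q=\int(xu+yv)_+^q\,d\nu(u,v).
\]
\end{theorem}

Fix $p,q,h,\delta$ as in Theorem \ref{thm:compare}, and define
\[
    P(X)=\sum_{j=1}^d\lambda_j^p(X)^q,\qquad a=\sqrt{\delta e^{q/h}}\le1.
\]
By Newton's identities, $P$ is a polynomial. We write $D_HP$ for its derivative in the direction $H$, which is linear in $H$.

\begin{lemma}\label{lem:model}
For any $M,H\in\Sym$, there is a positive measure $\nu$ on $\R^2$ for which $|u|^q$ and $|v|^q$ are integrable and, for all $x,y\in\R$:
\begin{enumerate}
\item $P(xM+yH)=\int(xu+yv)^q\,d\nu$;
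\item if $xM+yH\in\Lambda(p)$, then $xu+yv\ge0$ almost everywhere.
\end{enumerate}
In particular, $D_HP(M)=q\int u^{q-1}v\,d\nu$, and this is nonnegative if $M,H\in\Lambda(p)$.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:hv} to $p(tI-xM-yH)/p(I)$. The roots $\lambda_j^p(xM+yH)$ are then the eigenvalues of $xB+yC$.
Let $\nu$ be the measure of Theorem \ref{thm:hein}, and use that theorem at both $(x,y)$ and $(-x,-y)$.
This gives integrability. It also gives (1), because $z^q=z_+^q+(-1)^q(-z)_+^q$.
If $xM+yH\in\Lambda(p)$, then $xB+yC\succeq0$, so $\int(-xu-yv)_+^q\,d\nu=0$. This proves (2).
\end{proof}

The next lemma trades a rare large step for a small step with a random sign.

\begin{lemma}\label{lem:step}
If $M$, $M+H$ and $M-hH$ all lie in $\Lambda(p)$, then
\[
    (1-\delta)P(M)+\delta P(M+H)\le\frac{P(M+aH)+P(M-aH)}2+\delta\,D_HP(M).
\]
\end{lemma}
\begin{proof}
Take $\nu$ from Lemma \ref{lem:model}. Almost everywhere, $u\ge0$ and $-u\le v\le u/h$.
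By Taylor's theorem,
\[
    (u+v)^q=u^q+qu^{q-1}v+\binom q2\theta^{q-2}v^2
\]
for some $\theta$ between $u$ and $u+v$.
Since $0\le\theta\le(1+1/h)u$, we have $\theta^{q-2}\le e^{q/h}u^{q-2}$. Therefore
\[
    (1-\delta)u^q+\delta(u+v)^q-\delta qu^{q-1}v\le u^q+\binom q2a^2u^{q-2}v^2\le\frac{(u+av)^q+(u-av)^q}2.
\]
The last inequality holds because all terms in the binomial expansion of the right side are nonnegative. Now integrate against $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
We consider random matrices
\[
    X=zz\T+\Diag(w),
\]
where the pairs $(z_i,w_i)$ are independent and each has one of two laws.
\begin{itemize}
\item A \emph{sparse} pair equals $(0,h)$ with probability $1-\delta$. Otherwise it equals $(\sigma,0)$, for a uniform sign $\sigma$.
\item A \emph{dense} pair equals $\big(\tau\sigma a,\ h-a^2-\tau a(h-1)\big)$, for independent uniform signs $\sigma,\tau$.
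\end{itemize}
In both cases $0\le w_i\le2h$. For the dense law, this follows from $0\le a\le1\le h$ and $h-a^2-a(h-1)=(1-a)(h+a)$.
In particular, $X$ is always PSD, so its roots are nonnegative.

We claim that changing the law of the $i$th pair from sparse to dense does not decrease $\EE P(X)$.
Condition on all other pairs. Let $y$ be $z$ with its $i$th entry set to zero, and let $W\succeq0$ be $\Diag(w)$ with its $i$th diagonal entry set to zero. Put
\[
    E=e_ie_i\T,\qquad M=yy\T+W+hE,\qquad H_\sigma=\sigma(ye_i\T+e_iy\T)-(h-1)E.
\]
Then $X=M+z_i(ye_i\T+e_iy\T)+(z_i^2+w_i-h)E$.
So under the sparse law, $X=M$ with probability $1-\delta$, and $X=M+H_\sigma$ otherwise.
Under the dense law, $X=M+\tau aH_\sigma$.

The matrix $M$ is PSD, and so are
\begin{align*}
    M+H_\sigma&=(y+\sigma e_i)(y+\sigma e_i)\T+W,\\
    M-hH_\sigma&=(y-h\sigma e_i)(y-h\sigma e_i)\T+W.
\end{align*}
We may therefore apply Lemma \ref{lem:step} with $H=H_\sigma$ and average over $\sigma$.
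The average of $H_\sigma$ is $-(h-1)E$, so
\[
    \EE_{\mathrm{sparse}}P(X)\le\EE_{\mathrm{dense}}P(X)-\delta(h-1)D_EP(M).
\]
By Lemma \ref{lem:model}, $D_EP(M)\ge0$. This proves the claim.

When all pairs are sparse, $z$ has the law of $\xi$. Monotonicity then gives $0\le\eta_p(zz\T)^q\le\eta_p(X)^q\le P(X)$.
When all pairs are dense, $z$ is $a$ times a sign vector and $X\preceq zz\T+2hI$. So every root of $X$ lies in $[0,a^2m+2h]$.
Applying the claim $n$ times, together with Jensen's inequality, we get
\[
    \big(\EE\,\eta_p(\xi\xi\T)\big)^q\le\EE\big[\eta_p(\xi\xi\T)^q\big]\le d\,(a^2m+2h)^q.\qedhere
\]
\end{proof}

\subsection{The Matching Construction}
We adapt the usual random construction of covering designs so that it handles unequal weights.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
The argument works for all $1\le\alpha\le n/k$.
Put $b=\lfloor\alpha\rfloor\ge\alpha/2$ and $r=\lfloor(k-1)/b\rfloor\le2k/\alpha$, and let $Z=(11n/(\alpha k))^{2k/\alpha}$.
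To a sequence $(i_1,\dots,i_k)$ of distinct indices, associate the disjoint groups
\[
    G_0=\{i_1\},\qquad G_j=\{i_{(j-1)b+2},\dots,i_{jb+1}\}\quad(1\le j\le r).
\]
Say that $T\subseteq[n]$ \emph{covers} the sequence if it meets every group.
If the sequence lists the $k$ largest entries of $v$ in decreasing order of absolute value, and $T$ covers it, then
\begin{equation}\label{eq:cover}
    \sum_{i\in T}v_i^2\ge\sum_{j=0}^rv_{i_{jb+1}}^2\ge\frac1b\sum_{\ell=1}^kv_{i_\ell}^2\ge\frac1\alpha\lk(vv\T).
\end{equation}
The middle inequality uses $(r+1)b\ge k$.

Fix a sequence, and let $T$ be a uniformly random $k$-set.
Examine the groups in order. Within each group, reveal the indices one at a time, and stop at the first one that belongs to $T$.
If $G_0,\dots,G_{j-1}$ have all been met, then exactly $j$ elements of $T$ have been revealed.
The other $k-j$ form a uniform subset of the unrevealed indices, which include $G_j$.
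So $T$ meets $G_j$ with conditional probability at least
\[
    1-\Big(1-\frac{k-j}n\Big)^b\ge\frac{b(k-j)}{2n},
\]
where we used $bk\le n$.
Since $\prod_{j=0}^r(k-j)\ge(k!)^{(r+1)/k}\ge(k/e)^{r+1}$ and $4e<11$, the set $T$ covers the sequence with probability at least
\[
    \frac kn\prod_{j=1}^r\frac{b(k-j)}{2n}\ge\frac k{en}\Big(\frac{bk}{2en}\Big)^r\ge\frac k{enZ}.
\]

Now take $N=\lceil n^2Z\rceil$ independent sets $T_1,\dots,T_N$.
The expected number of sequences covered by none of them is strictly less than $n^ke^{-kn/e}\le1$.
So some choice covers every sequence.
For this choice, $p(X)=\prod_{\ell}\det(X|_{T_\ell})$ is an $(n,k)$-relaxation of degree $kN\le2n^3Z$, with $\eta_p(vv\T)=\max_\ell\sum_{i\in T_\ell}v_i^2$.
By \eqref{eq:cover} and Lemma \ref{lem:rankone}, its ratio is at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For (1), take $\alpha=(1-\epsilon)n/k$, which is at least $1$ if such a relaxation exists.
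Then $k/\alpha\ge k^2/n$ and $\log(n/(\alpha k))\ge\epsilon$.
Theorem \ref{thm:main} and the trivial bound $d\ge1$ give $\log d\ge\epsilon\big(\frac{\epsilon^2k^2}{160n}-1\big)$, which implies the claim.
The ratio of $c_n^k$ was computed in Section \ref{sec:pca}.

For the upper bound in (2), put $D=\log d$ and $\alpha=7\sqrt{n/D}\ge1$.
If $\alpha\ge n/k$, use $c_n^k$. Otherwise $R=n/(\alpha k)>1$, and
\[
    \frac{2k}\alpha\log(11R)=\frac{2n}{\alpha^2}\cdot\frac{\log(11R)}R\le\frac{2\log11}{49}D\le\frac D8.
\]
Since $2n^3\le d^{7/8}$, we get $d^*(n,k,\alpha)\le d$.

For the lower bound, put $k=\lceil25\sqrt{nD}\rceil$ and $\alpha=n/(2k)\ge\frac1{52}\sqrt{n/D}$.
If $\alpha<1$ there is nothing to prove.
Otherwise, Theorem \ref{thm:main} with $\epsilon=1/2$ gives $d^*(n,k,\alpha)\ge2^{1.95D-1}$. This exceeds $d$ because $D\ge4\log4$.
\end{proof}

\section{Proofs for Section \ref{sec:greedy} on the Greedy Conditioning Heuristic}\label{sec:pf-greedy}
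\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $p=c_n^k$, and let $S$ denote a uniformly random $k$-subset of $[n]$.

\emph{Upper bound.}
Given $A$, take $v$ from Lemma \ref{lem:rankone}, and let $j$ maximize $v_j^2$. Put $\theta=(k-1)/(n-1)$. Then
\[
    \eta_{p|_{\{j\}}}(A)\ge\eta_{p|_{\{j\}}}(vv\T)=\EE\Big[\sum_{i\in S}v_i^2\ \Big|\ j\in S\Big]
    =(1-\theta)v_j^2+\theta\|v\|^2\ge\frac{1+(k-1)\theta}k\lk(A).
\]
So the score after the first round is at least this large.
The score does not decrease in later rounds \cite[Lemma 8.1]{shu}.
Indeed, $(k-|T|)\,p|_T=\sum_{j\notin T}p|_{T+j}$, so some $p|_{T+j}(tI-A)$ is nonpositive at $t=\eta_{p|_T}(A)$, and hence has a root at least that large.
The final score is $\lambda_{\max}(A|_T)$, which gives the upper bound.

\emph{Lower bound.}
Put $\beta=1+(k-1)^2/(n-2)$.
Let $x$ be the indicator vector of $U=\{k+1,\dots,2k\}$, and let $N=|S\cap U|$.
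We use $A=uu\T+xx\T$, where $u$ is supported in $[k]$. Then $\lk(A)\ge k$.
The supports of $u$ and $x$ are disjoint, so $p|_T(tI-A)$ is a positive multiple of
\begin{equation}\label{eq:score}
    t^{k-2}\;\EE\Big[\Big(t-\sum_{i\in S}u_i^2\Big)(t-N)\ \Big|\ T\subseteq S\Big].
\end{equation}

Let $1\le\ell\le k$ and $j>\ell$, and consider the events
\[
    \{[\ell]\subseteq S\},\qquad\{[\ell]+j\subseteq S\},\qquad\{[\ell-1]+j\subseteq S,\ \ell\notin S\}.
\]
Condition on one of them that has positive probability. The event specifies at most one index of $U$, and each unspecified index lies in $S$ with probability at most $(k-1)/(n-2)$.
So the conditional mean of $N$ is at most $\beta$.

Suppose that $\supp(u)=[\ell]$ and $b=\|u\|^2>\beta$.
By \eqref{eq:score}, the score of $[\ell]$ is exactly $b$.
For $T=[\ell-1]+j$ with $j>\ell$, split the expectation in \eqref{eq:score} according to whether $\ell\in S$. It equals
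\[
    \pi(t-b)(t-N_1)+(1-\pi)(t-b+u_\ell^2)(t-N_0),
\]
where $0\le\pi<1$ and $N_0,N_1\le\beta$.
This is positive for $t\ge b$.
Hence $[\ell]$ has a strictly larger score than every $[\ell-1]+j$ with $j>\ell$.

We now choose $u$ one entry at a time.
Fix $\gamma>0$, and start from $u=u_1e_1$ with $\beta<u_1^2<\beta+\gamma$.
For $\ell=2,\dots,k$, give $u_\ell$ a positive value so small that $\|u\|^2<\beta+\gamma$ and the strict inequalities already obtained for rounds $1,\dots,\ell-1$ persist.
This is possible because the scores are continuous in $A$.
The previous paragraph then supplies the strict inequalities for round $\ell$.

On the resulting matrix, the algorithm selects $1,2,\dots,k$ without ties and returns the value $\|u\|^2<\beta+\gamma$.
Letting $\gamma\to0$ shows that its ratio is at least $k/\beta$.
\end{proof}

For Theorem \ref{thm:anygreedy} we need a case of the known fact that faces of hyperbolicity cones are hyperbolicity cones \cite{lrs}. We include a proof in order to track the degree.

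\begin{lemma}\label{lem:face}
Let $k\le n/2$, and let $f$ be an $(n,k)$-relaxation.
There is an $(n-k,k)$-relaxation $g$ with $\deg g\le\deg f$ such that $0_k\oplus Y\in\Lambda(f)$ for every $Y\in\Lambda(g)$.
\end{lemma}
\begin{proof}
Write $f(tI_k\oplus Y)=t^rg(Y)+O(t^{r+1})$, where $g$ is a nonzero form.
If $t>0$ and $Y$ is interior to $\cS^{n-k,k}$, then $tI_k\oplus Y$ is interior to $\cS^{n,k}$, and hence to $\Lambda(f)$.
So $Y\mapsto t^{-r}f(tI_k\oplus Y)$ has no zero among the complex symmetric matrices whose real part is interior to $\cS^{n-k,k}$.
Letting $t\to0$, Hurwitz's theorem shows that $g$ has no zero there either. In particular $g(I)>0$.
If $g$ is not constant, it follows that $g$ is hyperbolic with respect to $I$ and that $\cS^{n-k,k}\subseteq\Lambda(g)$.

Next, observe that
\[
    f\big(tI_n+(0_k\oplus Y)\big)=t^rg(Y)+O(t^{r+1}).
\]
So whenever $g(Y)\ne0$, exactly $r$ of the roots $\lambda_j^f(0_k\oplus Y)$ vanish.
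The roots are continuous in $Y$, so the number of negative roots is constant on the interior of $\Lambda(g)$.
This number is zero at $Y=I$, because $0_k\oplus I$ is PSD. Taking closures proves the lemma.

If $g$ is constant, the same argument gives $0_k\oplus Y\in\Lambda(f)$ for all $Y$, and we may replace $g$ by the trace.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anygreedy}]
Let $f$ be the product of the $p_{[\ell-1]+j}$ over $1\le\ell\le k$ and $\ell\le j\le n$.
This is an $(n,k)$-relaxation of degree at most $nkd$. Let $g$ be given by Lemma \ref{lem:face}.

Take any nonzero $B\succeq0$ of size $n-k$ and any $b>\eta_g(B)$, and put $A=bI_k\oplus B$.
Then $bI-A=0_k\oplus(bI-B)\in\Lambda(f)$, so each set $[\ell-1]+j$ has score at most $b$.
By hypothesis, $[\ell]$ has score at least $A_{11}=b$.
The algorithm therefore selects $1,\dots,k$ and returns the value $b$, while $\lk(A)\ge\lk(B)$.
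Letting $b$ decrease to $\eta_g(B)$ and taking the supremum over $B$, we see that the ratio is at least $\alpha(g)\ge\alpha^*(n-k,k,nkd)$.
\end{proof}

\section{Proofs for Section \ref{sec:reg} on Sparse Linear Regression}\label{sec:pf-reg}
\begin{proof}[Proof of Theorem \ref{thm:reg}]
We first show that $p(X)=0$ whenever $X\succeq0$ has a $k$-sparse unit vector $x$ in its kernel.
If not, then $X$ is interior to $\Lambda(p)$, so $tX-xx\T\in\Lambda(p)$ for some $t>0$.
Then $\eta_p(X+\gamma I,x)\le t$ for all $\gamma>0$.
But $\mathrm{OPT}(X+\gamma I,x)\ge1/\gamma$, which contradicts the hypothesis for small $\gamma$.

Now consider the form $F(V)=p(V\T V)$ on real $k\times n$ matrices. Let $V_S$ be the submatrix of columns indexed by a $k$-set $S$.
We have $F\ge0$.
If all $\det V_S$ are nonzero, then $V\T V$ is interior to $\cS^{n,k}$, so $F(V)>0$. Thus $F$ is a nonzero form of degree $2\deg p$.
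If some $\det V_S=0$, then $F(V)=0$ by the first paragraph. Since $F\ge0$, its gradient vanishes there too.

The real points of the hypersurface $\det V_S=0$ are Zariski dense in it, because singular $k\times k$ matrices are parametrized by products of a $k\times(k-1)$ matrix and a $(k-1)\times k$ matrix.
So the irreducible polynomial $\det V_S$ divides $F$ and all of its partial derivatives, and hence $(\det V_S)^2$ divides $F$.
The $\binom nk$ polynomials $\det V_S$ are pairwise coprime, and so $2\deg p\ge2k\binom nk$.
\end{proof}

\section{Conclusions and Future Directions}
For $k\gg\sqrt{n\log n}$, the polynomial chosen in \cite{shu} has an asymptotically optimal worst-case ratio for sparse PCA among all hyperbolic relaxations of polynomial degree.
Our results concern only the worst case. They leave open the question in \cite{shu} of which structural properties make the greedy algorithm work well on real data.

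\subsection{The Constant in the Exponent}
We have not optimized the constants in Theorem \ref{thm:main}. Lists of supports may be optimal in a sharper sense.

\begin{question}
Suppose that $\alpha$, $n/(\alpha k)$ and $k/(\alpha\log n)$ all tend to infinity. Is
$\log d^*(n,k,\alpha)=(1+o(1))\frac k\alpha\log\frac n{\alpha k}$?
\end{question}

\subsection{Auxiliary Variables}
Our argument uses the roots of a polynomial in the matrix entries alone, and it does not apply to projections of hyperbolicity cones.
Indeed, the sum of the $k$ largest diagonal entries equals $\lk$ on PSD matrices of rank one, and it is the value of a linear program with $n+1$ variables.

\begin{question}
How many auxiliary variables does a hyperbolic relaxation of $\cS^{n,k}$ of polynomial degree need in order to have ratio $o(\sqrt{n/\log n})$ for every $k$?
\end{question}

\end{document}
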